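# A DUALITY-FREE PROOF OF THE LI–MA LOW-RANK SOLUTION RESULT, WITH APPLICATIONS TO TRANSMIT BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Ma studied separable semidefinite programs (SDPs) with one distinguished block, whose data matrices obey certain semidefinite orderings relative to that block. Under a strong duality assumption, they showed that at every optimal solution minimizing the total trace of the other blocks, the ranks of those blocks are bounded independently of the number of constraints. We prove their theorem by moving a single rank-one matrix from one block to another. The proof uses only the fact that a matrix with more columns than its rank has a nonzero null vector. It keeps the ordering conditions, but needs neither the duality assumption nor the positive semidefiniteness assumption on the matrices whose ranks give the bound. We also exhibit a two-antenna power transfer problem for which the duality assumption fails.

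***Index Terms*—** Separable semidefinite program, semidefinite relaxation, rank reduction, transmit beamforming

## 1. INTRODUCTION

Semidefinite relaxation (SDR) replaces each outer product $xx^H$ in a quadratic program by a positive semidefinite matrix [1]. Nothing is lost if these matrices can be taken to have rank at most one at an optimum, so rank bounds for SDP solutions are of basic interest. The Shapiro–Barvinok–Pataki (SBP) bound [2] and its separable version [3] apply to arbitrary data, but they weaken as constraints are added.

Li and Ma [4] found a class of problems that does not have this drawback. With $\mathbb H^n$ denoting the $n\times n$ Hermitian matrices, their problem is

$$\min_{X_1,\dots,X_{m+1}\in\mathbb H^n}\ \sum_{j=1}^{m+1}\operatorname{Tr}(C_jX_j)\tag{1a}$$

$$\text{s.t.}\quad \operatorname{Tr}(A_{ii}X_i)\ \ge\sum_{j=1,\,j\ne i}^{m+1}\operatorname{Tr}(A_{ij}X_j)+b_i,\quad i=1,\dots,m,\tag{1b}$$

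$$\sum_{j=1}^{m+1}\operatorname{Tr}(F_{ij}X_j)\le d_i,\quad i=1,\dots,p,\tag{1c}$$

$$X_1,\dots,X_{m+1}\succeq0,\tag{1d}$$

where $A_{ij},C_j,F_{ij}\in\mathbb H^n$ and $b_i,d_i\in\mathbb R$. The last block models an energy or noise signal, and its rank is unrestricted. Under ordering conditions on the data and a duality assumption, they bound the ranks of the first $m$ blocks. Their proof derives the Karush–Kuhn–Tucker (KKT) conditions of an auxiliary SDP, combines two dual slack matrices to isolate a positive definite term, and applies complementary slackness. It is the only proof of the general theorem that we know.

For particular beamforming problems, rank-one solutions have also been obtained by moving part of an information covariance into an auxiliary covariance. This idea is the starting point of our proof, and it is not ours. L. Liu, Zhang and Chua [5, Prop. 4.1] identify the part to be moved from optimal dual variables. The closest work is that of X. Liu *et al.* [6, Thm. 1], which needs no dual variables. For a user with channel $h$ and covariance $X$, it keeps

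$$\frac{Xhh^HX}{h^HXh}\tag{2}$$

and moves the remainder, which is positive semidefinite by the Cauchy–Schwarz inequality. The same formula is used in [7, Thm. 4] and, for operators, in [8, Thm. 3]. These results assert the existence of a rank-one solution when each user has a single channel vector. Formula (2) can be extended to higher rank with a generalized Schur complement, at the cost of constructing the whole low-rank matrix and verifying its properties.

Our observation is that the Li–Ma theorem requires no such construction. *Under the ordering conditions, a block whose rank exceeds the bound contains a rank-one piece that can be moved to the last block without violating any constraint.* One null vector supplies the piece, and one move contradicts optimality. The factored form $V(I-uu^H)V^H$ used below is familiar from SBP rank reduction [2, 3]. There the perturbation must solve an equation for every constraint, whereas here only one constraint needs attention.

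## 2. MAIN RESULT

Suppose that the optimal value $f^\star$ of problem (1) is finite. The auxiliary problem of [4] is

$$\min_{X_1,\dots,X_{m+1}\in\mathbb H^n}\ \sum_{i=1}^{m}\operatorname{Tr}(X_i)\tag{3a}$$

$$\text{s.t.}\quad\text{(1b)–(1d)},\qquad\sum_{j=1}^{m+1}\operatorname{Tr}(C_jX_j)\le f^\star.\tag{3b}$$

Its feasible points are exactly the optimal solutions of (1). Note that $X_{m+1}$ does not appear in (3a). We write

$$B_i=A_{ii}+A_{i,m+1},\qquad r_i=\operatorname{rank}(B_i),\qquad i=1,\dots,m.$$

**Theorem 1** *Suppose that, for every $i\in\{1,\dots,m\}$,*

*i) $C_i\succeq C_{m+1}$;*

*ii) $A_{ji}\succeq A_{j,m+1}$ for all $j\in\{1,\dots,m\}\setminus\{i\}$;*

*iii) $F_{ji}\succeq F_{j,m+1}$ for all $j\in\{1,\dots,p\}$.*

*Then every optimal solution $(X_1,\dots,X_{m+1})$ of problem (3) satisfies*

$$\operatorname{rank}(X_i)\le r_i,\qquad i=1,\dots,m.$$

This contains [4, Thm. 1], which draws the same conclusion under the further assumptions that every $B_i\succeq0$ and that (3) and its dual are solvable with zero duality gap.

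*Proof of Theorem 1:* Suppose that an optimal solution has $k=\operatorname{rank}(X_i)>r_i$ for some $i\le m$. Write $X_i=VV^H$, where $V$ has $k$ linearly independent columns. The matrix $B_iV$ has $k$ columns and rank less than $k$, so $B_iVu=0$ for some unit vector $u$. Then $v=Vu$ satisfies $v\neq0$ and $B_iv=0$. Make the transfer

$$X_i\ \leftarrow\ X_i-vv^H=V(I-uu^H)V^H,\qquad X_{m+1}\ \leftarrow\ X_{m+1}+vv^H.\tag{4}$$

Both blocks remain positive semidefinite. The slack of each scalar constraint (its larger side minus its smaller side) changes as follows.

| Constraint | Change in slack | Reason |
|---|---|---|
| (1b), index $i$ | $-v^HB_iv=0$ | $B_iv=0$ |
| (1b), index $j\ne i$ | $v^H(A_{ji}-A_{j,m+1})v\ge0$ | ii) |
| (1c), index $j$ | $v^H(F_{ji}-F_{j,m+1})v\ge0$ | iii) |
| cost bound in (3b) | $v^H(C_i-C_{m+1})v\ge0$ | i) |

The new point is therefore feasible, and the objective (3a) has dropped by $\|v\|^2>0$. This contradicts optimality. ∎

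The proof of the theorem is now complete, and the rest of the paper records by-products. The first is that the transfer (4) gives a sharper bound and makes it unnecessary to solve (3).

**Corollary 1** *Assume i)–iii), and let $s_i\le r_i$ be the number of positive eigenvalues of $B_i$, counted with multiplicity.*

*a) Every optimal solution of (3) has $\operatorname{rank}(X_i)\le s_i$ for $i=1,\dots,m$.*

*b) Any optimal solution of (1) can be turned, by at most $mn$ transfers (4), into an optimal solution of (1) with $\operatorname{rank}(X_i)\le s_i$ for $i=1,\dots,m$.*

*In particular, suppose that (1) is solvable, that every $s_i\le 1$, and that $X_1,\dots,X_m$ are nonzero in every optimal solution. Then (1) has an optimal solution in which these $m$ blocks have rank one.*

*Proof:* The first row of the table only needs $v^HB_iv\le0$. This inequality holds on a subspace of dimension $n-s_i$, spanned by the eigenvectors of $B_i$ with nonpositive eigenvalues. If $k>s_i$, this subspace meets the $k$-dimensional range of $V$ nontrivially, and so contains some $v=Vu$ with $\|u\|=1$. The proof of Theorem 1 then gives a).

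For b), the table shows that such a transfer preserves feasibility for (3), that is, optimality for (1). It lowers the rank of $X_i$ by exactly one, because $V$ has full column rank and $I-uu^H$ has rank $k-1$. It changes no other block among the first $m$. Hence we may repeat it until all the bounds hold, which takes at most $mn$ steps. The last assertion follows from b). ∎

**Remark 1** Part a) covers the variant in [4, Remark 1]. That variant bounds $\operatorname{rank}(X_i)$ by $\operatorname{rank}(M_i)$ for a certain $M_i\succeq B_i$. Such an $M_i$ is positive definite on the $s_i$-dimensional subspace spanned by the eigenvectors of $B_i$ with positive eigenvalues, so $s_i\le\operatorname{rank}(M_i)$.

**Remark 2** The bound $s_i$ cannot be improved in terms of $B_i$ alone. Let $B\in\mathbb H^n$ have $s$ positive eigenvalues. Take $m=1$, $A_{11}=B$ and $A_{12}=C_1=C_2=0$, and let $b_1$ be the sum of those eigenvalues. Use pairs of inequalities (1c), with $F_{j1}=F_{j2}$, to impose $X_1+X_2=I$. Conditions i)–iii) hold, and taking $X_1$ to be the spectral projector for the positive eigenvalues gives a feasible point.

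Now consider any feasible point in an orthonormal eigenbasis of $B$. The diagonal entries of $X_1$ lie in $[0,1]$, so (1b) forces the $s$ entries belonging to positive eigenvalues to equal one. The corresponding diagonal entries of $X_2\succeq0$ vanish, and hence so do those rows of $X_2$. Thus $X_1$ has $I_s$ as a principal submatrix, and $\operatorname{rank}(X_1)\ge s$.

**Remark 3** Formula (2) is the end point of repeated transfers. Suppose that $B_i=c\,hh^H$ with $c>0$, and that $h^HX_ih>0$. Every transfer has $v^Hh=0$, so it leaves $X_ih$ unchanged. The final block $ww^H$ therefore satisfies $w(w^Hh)=X_ih$ and $|w^Hh|^2=h^HX_ih$, and so it equals (2) with $X=X_i$.

## 3. APPLICATIONS

We revisit the three settings of [4]. The existence of rank-one solutions in these settings was obtained there under the duality assumption. Here the only regularity needed is that the SDR has an optimal solution.

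Let $X_k=W_k$ be the transmit covariance of user $k$, for $k=1,\dots,m$. Let $X_{m+1}=\Phi$ be the auxiliary covariance, and put $R=\sum_kW_k+\Phi$. For channels $h_k$, targets $\gamma_k>0$ and noise powers $\sigma_k^2>0$, the signal-to-interference-and-noise ratio (SINR) requirements are

$$\frac{1}{\gamma_k}h_k^HW_kh_k\ \ge\ \sum_{l\ne k}h_k^HW_lh_k+\delta\,h_k^H\Phi h_k+\sigma_k^2,\qquad k=1,\dots,m.\tag{5}$$

Here $\delta=0$ if the users cancel the auxiliary signal, and $\delta=1$ if they do not. Viewed as (1b), these constraints satisfy ii), force $W_k\neq0$, and give $B_k=(\gamma_k^{-1}+\delta)h_kh_k^H$. Moreover, an objective or constraint that is linear in $R$ satisfies i) or iii) with equality.

### 3.1. Unicast Beamforming with Per-Antenna Power Constraints

Consider minimizing $\operatorname{Tr}(R)$ subject to (5) with $\delta=0$ and to $[R]_{jj}\le P_j$ for $j=1,\dots,n$. Deleting a nonzero $\Phi$ preserves feasibility and lowers the cost, so this is the usual unicast SDR and every optimum has $\Phi=0$. The objective (3a) then equals $f^\star$ at every optimum, so every optimum also solves (3). By Theorem 1, every optimal $W_k$ has rank one.

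### 3.2. Wireless Information and Power Transfer

Total power, per-antenna power and harvested energy are all linear in $R$. Take any SDR whose objective and constraints, other than (5) and positive semidefiniteness, are linear in $R$. If it is solvable, Corollary 1 gives an optimal solution with rank-one $W_1,\dots,W_m$, for either value of $\delta$.

Removing the duality assumption matters here. The cost bound in (3b) is tight at every feasible point, so (3) is never strictly feasible, and the assumption can fail on very small instances. Let $n=2$, $m=1$, $h=(1,0)^T$ and $g=(1,1)^T$, and consider

$$\min_{W,\Phi\succeq0}\ -g^H(W+\Phi)g\quad\text{s.t.}\quad h^HWh\ge1,\qquad[W+\Phi]_{jj}\le2,\ \ j=1,2.$$

This is an instance of the energy maximization problem [4, Eq. (16)]. The per-antenna constraints give $g^HRg\le8$, with equality only for $R=2gg^H$. The optimal solutions are therefore $W=tgg^H$, $\Phi=(2-t)gg^H$ with $1\le t\le2$, and the unique solution of (3) is $W=\Phi=gg^H$.

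Suppose that the dual of (3) were solvable with zero gap. There would then be multipliers $\lambda,\zeta\ge0$ and a diagonal matrix $D\succeq0$ such that the dual slack matrices

$$Z_1=I-\zeta gg^H+D-\lambda hh^H,\qquad Z_2=-\zeta gg^H+D$$

satisfy $Z_1W=Z_2\Phi=0$. Hence $Z_1g=Z_2g=0$, and subtracting gives $g=\lambda h$, which is false. Thus [4, Thm. 1] does not apply to this instance, while Theorem 1 does.

### 3.3. Physical-Layer Security

Let $\Phi$ be the covariance of artificial noise, so that $\delta=1$. Suppose that an eavesdropper has channel matrix $G\succeq0$ and noise power $\bar\sigma^2$. Limiting its SINR for message $k$ to $\eta>0$ amounts to

$$\eta^{-1}\operatorname{Tr}(GW_k)-\operatorname{Tr}\big(G(R-W_k)\big)\le\bar\sigma^2.$$

The coefficient of $\Phi$ is $-G$, and that of each $W_l$ is either $-G$ or $\eta^{-1}G$. Condition iii) therefore holds. Any number of these constraints may be added to the SDRs of Section 3.2, and a solvable SDR still has an optimal solution with rank-one $W_1,\dots,W_m$.

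## 4. CONCLUSIONS

The ordering conditions of Li and Ma ensure that moving a positive semidefinite matrix from block $i$ to the last block can harm only the $i$th constraint in (1b). A rank above $r_i$ provides a direction to which that constraint is insensitive. These two facts prove their theorem without duality. Under the same conditions, they also give the sharp bound $s_i$ and a way to reach it from any optimal solution of the original SDP.
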